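# On the Exact Price of Static Linear Relays in Multi-Session Network Coding under Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a single session, network coding lets relays keep their operations fixed and still deliver the max-flow of whichever scenario occurs. We determine how much of this robustness remains when many sessions share a network with uncertain demands and link loss rates. In our model the relays apply fixed linear maps, while the sources and sinks know the demands and loss rates and may use arbitrary codes. For every acyclic network with at most $h$ relays on a path, we construct one relay code that delivers, in every scenario, a fraction $1/(h+1)$ of any demand that adaptive multicommodity routing could carry, up to an arbitrarily small additive error. The fraction does not depend on the number of sessions, links or scenarios, but the packets are exponentially long. We then show that $1/(h+1)$ is the best possible guarantee for every $h\ge1$, over all finite fields, all packet lengths and all end-to-end codes, linear or not. The converse combines polarization with a second-moment argument on chains of subspaces.**

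## I. Introduction

A basic attraction of network coding [1] is that the interior of a network need not react to change. Koetter and Médard showed that, for a multicast session, one fixed choice of linear relay operations serves every failure pattern under which the session is feasible [2]. Random linear operations suffice [3], and they also attain the max-flow over lossy links [4].

Chang, Ho and Effros used this property to pose robust subgraph construction as a two-stage problem [5]. Transmission rates are reserved first, and a flow is chosen after the loss rates are revealed. The relays do no work for the second stage, since the code attains the best flow by itself. They proved the optimization coNP-hard for one session and named multicommodity flows as a further direction.

In this paper, we ask whether the second stage can still be had without adapting the relays when there are many sessions. The difficulty is that relays which mix packets blindly make the sessions interfere. If only the sinks adapt, no positive fraction of the routable demand can be guaranteed (Section V-D). We therefore let the sources and sinks adapt and keep the relays fixed and linear.

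The closest earlier work is on network alignment. Das *et al.* proposed random linear coding at the relays together with precoding at the sources [6]. Meng *et al.* analyzed this scheme for three unicast sessions and characterized when each can obtain half of a unit min-cut [7]. For any number of users, half the interference-free rate is attainable on interference channels with generic or independent gains [8], [9]. The end-to-end gains of a network can be algebraically dependent, so those results do not apply to general topologies.

A parallel literature treats oblivious routing. Its worst-case loss is logarithmic in undirected networks [10], [11] and polynomial in directed ones [12]. There the sources are uninformed but the relays tell sessions apart, so neither model contains the other.

We are not aware of an earlier guarantee for static linear relays on general topologies that is independent of the number of sessions. Our contribution is to find the best such guarantee as a function of the depth $h$, the largest number of relays on a path.

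- On every acyclic network, one static linear code attains a fraction $1/(h+1)$ of every routable demand under every vector of loss rates, up to any prescribed additive error (Theorem 1).
- On butterfly networks of growing radix with uncertain demands, no subgraph of the same cost and no static linear code does asymptotically better, whatever the sources and sinks do (Theorem 2).

The first result applies the random self-reducibility of low-degree polynomials [13], [14] to the transfer matrix. For $h=1$ it is essentially the finite-field ergodic alignment of Nazer *et al.* [9]. The converse is the main technical part. It uses Arıkan's transform [15] and the fact that this transform polarizes to subgroups [16], [17], of which we prove the version we need. Its counting step is modeled on the Johnson bound [18], with sets replaced by chains of subspaces under the usual inner product of filtrations (see, e.g., [19]).

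Section II gives the model. Section III constructs the code, and Section IV proves the converse. Section V draws consequences for subgraph construction and examines the assumptions. Section VI lists open questions.

## II. Network Model and Problem Formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed acyclic graph. Each node is a source (with no incoming links), a sink (with no outgoing links) or a relay. The *depth* of $\mathcal G$ is the largest number of relays on a path. There are finitely many sessions, and session $i$ runs from a source $s_i$ to a sink $t_i$.

A *subgraph* $\mathbf k\ge0$ reserves $k_l$ packets per unit time on link $l$. A *scenario* $(\mathbf w,\mathbf d)$ gives a success probability $w_l\in[0,1]$ for each link and a demand $d_i\ge0$ for each session. It is *routable* on $\mathbf k$ if there are $s_i$–$t_i$ flows $f^i$ of value $d_i$ with

$$\sum_i f^i_l\le k_lw_l,\qquad \forall l\in\mathcal E .$$

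For link costs $\mathbf c\ge0$ and an uncertainty set $W$, the two-stage problem is

$$
\begin{aligned}
\min_{\mathbf k\ge0}\quad & \mathbf c^T\mathbf k\\
s.t.\quad & \text{every }(\mathbf w,\mathbf d)\in W\text{ is routable on }\mathbf k .
\end{aligned}\tag{1}
$$

This is the multicommodity form of the link formulation in [5], without upper limits on $\mathbf k$. We compare it with systems built from the following two parts.

- **Static linear code**, chosen before the scenario. It specifies a finite field, a packet length and an integer block duration $B$. In each block, link $l$ carries $n_l=\lfloor Bk_l\rfloor$ packets. Every symbol that a relay sends is a fixed linear combination of the symbols it receives in that block. Packets on link $l$ are lost independently with probability $1-w_l$, and a lost packet is read as zero.
- **End-to-end code**, chosen after the scenario. Each source maps its own messages to its outgoing packets, and each sink maps its received packets to message estimates. These maps are arbitrary and may span many blocks. They may depend on $(\mathbf w,\mathbf d)$ and on the static code. The endpoints are not told which packets are lost.

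Messages are independent and uniform, and rates are measured in packets per unit time. A rate vector is *achievable* in a scenario if there are end-to-end codes of these rates whose error probability tends to zero as the number of blocks grows.

## III. A Universal Static Code

### A. Emulating an Arbitrary Linear Code

Fix $B$ and a field $\mathbb F_q$, and let the depth be at most $h$. A *turn* is a pair of packets of one block, the first entering a relay and the second leaving it. Let $M$ be the number of turns. We add a dummy turn if necessary so that $M\ge1$.

A *configuration* $\xi\in\mathbb F_q^M$ assigns a coefficient to each turn. It thus defines a linear network code on packets of one symbol. For a set $\Lambda$ of lost packets, let $T(\xi,\Lambda)$ be the transfer matrix of this code, from the packets leaving the sources to the packets entering the sinks. Each entry is a sum, over paths of surviving packets, of the product of the coefficients on the path. Hence each entry is a polynomial of degree at most $h$ in $\xi$.

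The *universal code* has packets of $q^M$ symbols, with positions indexed by $\mathbb F_q^M$. At position $\xi$, the relays apply configuration $\xi$. Put

$$\gamma=\frac1{q-1}\left\lfloor\frac{q-1}{h+1}\right\rfloor ,$$

which tends to $1/(h+1)$ as $q$ grows.

**Lemma 1.** *For every configuration $\xi^*$ there are at least $\gamma q^M$ disjoint groups of positions, and scalars $\beta_\xi$, such that for every group $S$ and every $\Lambda$,*

$$\sum_{\xi\in S}\beta_\xi\,T(\xi,\Lambda)=T(\xi^*,\Lambda).\tag{2}$$

*Proof:* The points other than $\xi^*$ are partitioned into $(q^M-1)/(q-1)$ punctured lines $\{\xi^*+\lambda v:\lambda\ne0\}$. On each line, form $\lfloor(q-1)/(h+1)\rfloor$ disjoint groups of $h+1$ points.

The entries of $T(\xi^*+\lambda v,\Lambda)$ have degree at most $h$ in $\lambda$. Lagrange interpolation at $\lambda=0$ therefore gives (2), with scalars that do not depend on $\Lambda$. Together with the singleton $\{\xi^*\}$, this yields $\gamma(q^M-1)+1\ge\gamma q^M$ groups. ■

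Suppose that every source repeats its input on the positions of a group, and that every sink forms the combination in (2). The endpoints then see exactly one use of the code $\xi^*$ under the actual losses. Only the endpoints need to know $\xi^*$. The lemma applies to every linear code on these packets, including codes that combine sessions or serve multicast demands.

### B. Uncertain Demands and Loss Rates

**Theorem 1.** *For every acyclic network of depth at most $h$, every subgraph $\mathbf k$ and every $\epsilon>0$, there is a static linear code with the following property. In every scenario $(\mathbf w,\mathbf d)$ that is routable on $\mathbf k$, the rates*

$$R_i=\max\Big\{\frac{d_i}{h+1}-\epsilon,\ 0\Big\}$$

*are simultaneously achievable.*

*Proof:* We use the universal code. Let $n=\sum_l n_l$ and assume $q\ge hn^2$. The values of $B$ and $q$ are fixed at the end. Given a routable scenario with flows $f^i$, we construct a configuration for the endpoints to emulate.

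On link $l$, assign $n^i_l=\lfloor n_lf^i_l/(k_lw_l)\rfloor$ packets to session $i$, with $n^i_l=0$ if $f^i_l=0$. Routability allows these sets of packets to be disjoint. Since $f^i_l\le k_l$, we have $n^i_lw_l\ge Bf^i_l-2$. The number $Y^i_l$ of these packets that survive is binomial, so

$$\mathbb E\,(Bf^i_l-Y^i_l)^+\le2+\sqrt{Bk_l}.$$

Let $\nu_i$ be the largest number of packet-disjoint $s_i$–$t_i$ paths formed by surviving packets of session $i$. Every $s_i$–$t_i$ cut contains at least $Bd_i-\sum_l(Bf^i_l-Y^i_l)^+$ such packets. By Menger's theorem,

$$\mathbb E\,\nu_i\ge Bd_i-\sum_l\big(2+\sqrt{Bk_l}\big).$$

Give each turn between two packets of the same session an independent uniform coefficient, and give all other turns the coefficient zero. The sessions then do not interfere. Let $T_i$ be the transfer matrix of session $i$.

Fix the losses. The minor of $T_i$ indexed by the ends of $\nu_i$ disjoint paths is a polynomial of degree at most $h\nu_i$ in the coefficients. It is nonzero, as one sees by putting 1 on the turns of these paths and 0 elsewhere. By the Schwartz–Zippel lemma, it vanishes with probability at most $h\nu_i/q$. Since $\sum_i\nu_i\le n$,

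$$\mathbb E\sum_i(\nu_i-\operatorname{rank}T_i)^+\le hn^2/q\le1 .$$

We can therefore fix a configuration $\xi^*$ such that, for every $i$ and with the expectation over the losses alone,

$$\mathbb E\operatorname{rank}T_i\ge Bd_i-\Delta_B,\qquad \Delta_B=1+\sum_l\big(2+\sqrt{Bk_l}\big).$$

By Lemma 1, each block gives session $i$ at least $\gamma q^M$ uses of the same matrix $T_i$. In the first $n$ uses the source sends unit vectors, from which the sink learns $T_i$. The remaining uses form a channel that is memoryless across blocks and unaffected by the other sessions. With uniform inputs, its mutual information is at least $(\gamma q^M-n)\,\mathbb E\operatorname{rank}T_i$ symbols per block. By the channel coding theorem, every rate below

$$\Big(\gamma-\frac n{q^M}\Big)\Big(d_i-\frac{\Delta_B}B\Big)$$

is achievable.

Finally, $d_i\le\sum_lk_l$ and $\Delta_B/B\to0$. Taking first $B$ and then $q$ large makes this quantity exceed $d_i/(h+1)-\epsilon$ in all routable scenarios at once. ■

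The relays need not coordinate to list all configurations. Suppose they draw independent uniform coefficients for each symbol position of a sufficiently long packet. With high probability, every configuration then occurs with nearly equal frequency. So Theorem 1 also holds for one draw of this random linear code, provided the endpoints know its coefficients.

## IV. Optimality of the Fraction

### A. The Network

Fix $h\ge1$ and $D\ge2$, and put $K=D^h$. The *butterfly* of depth $h$ and radix $D$ has $(h+1)K$ links $(j,z)$, where $0\le j\le h$ and $z\in\mathbb Z_D^h$. Link $(0,z)$ leaves a source $s_z$, and link $(h,z)$ enters a sink $t_z$.

For $1\le j\le h$, layer $j$ has one relay for each choice of the coordinates other than the $j$th. This relay receives the $D$ links $(j-1,z)$ and sends the $D$ links $(j,z)$ with those coordinates. If $e=(j-1,z)$ enters a relay and $e'=(j,z')$ leaves it, we call $z'_j-z_j\in\{0,\dots,D-1\}$ the *shift* of the pair $(e,e')$.

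Link $(j,z)$ is reachable exactly from the sources whose index agrees with $z$ in coordinates $j+1,\dots,h$. Consequently, *the links entering a relay are reachable from pairwise disjoint sets of sources.*

There are $D$ scenarios, all lossless. In scenario $m\in\{0,\dots,D-1\}$, each source $s_z$ has demand 1 to the sink $t_{z+(m,\dots,m)}$, and all other demands are zero. The route of such a session has shift $m$ at every relay. Each link lies on exactly one of the $K$ routes, so all $D$ scenarios are routable on the subgraph $\mathbf k=\mathbf 1$.

**Theorem 2.** *On the butterfly, take any subgraph whose average reservation per link is $\kappa>0$, and any static linear code on it. If in each of the $D$ scenarios all $K$ active sessions can simultaneously achieve rate $R$, then*

$$\frac R\kappa\le\frac1{h+1}+\frac{2(h+1)}D .$$

The following picture motivates the proof. Suppose $\kappa=1$, and suppose each scenario places its desired symbols on a fraction $R$ of the coordinates of each link. Follow a desired coordinate of one scenario along its route. Once it coincides with a desired coordinate of a second scenario, it carries interference in that second scenario from then on. So the two coincide on at most one of the $h+1$ links, and the average overlap is at most $R/(h+1)$. But many sets of density $R$ must have average overlap at least about $R^2$.

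A general code has no such coordinates. We first replace signals by subspaces, and then replace the counting of overlaps by a quadratic potential.

### B. From Signals to Subspaces

Let $p$ be the characteristic of the field. All spaces below are finite-dimensional over $\mathbb F_p$, and entropies are in base $p$. For a random vector $Z$ and a subspace $P$, put

$$u_Z(P)=H(Z)-H(Z\bmod P).$$

This is zero for $P=0$ and equals $H(Z)$ for the whole space.

**Lemma 2.** *Let $\mathcal Z$ be a finite collection of random vectors. There is a random family of subspaces $L(Z;P,\hat P)$, one for each $Z\in\mathcal Z$ and each pair of subspaces $P\subseteq\hat P$ of the space of $Z$, with the following properties.*

*(a) Almost surely, $P\subseteq L(Z;P,\hat P)\subseteq\hat P$.*

*(b) $\mathbb E\dim L(Z;P,\hat P)=\dim P+u_Z(\hat P)-u_Z(P)$.*

*(c) Let $Z'\in\mathcal Z$ be distributed as $AZ+Y$, where $A$ is linear and $Y$ is independent of $Z$. If $AP\subseteq Q$ and $A\hat P\subseteq\hat Q$, where $Q\subseteq\hat Q$, then almost surely*

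$$A\,L(Z;P,\hat P)\subseteq L(Z';Q,\hat Q).$$

*Proof:* We work with pairs $(X|O)$, where $X$ is a random vector and $O$ is an observation taking finitely many values. The *profile* $\Gamma$ of the pair is the distribution of the conditional law of $X$ given $O$. Profiles are probability measures on a simplex, and these form a compact metric space under weak convergence. The following functions on this space are continuous:

$$
\begin{aligned}
H(\Gamma)&=\int H(\mu)\,d\Gamma(\mu),\\
\delta(\Gamma)&=\iint\big(H(\mu*\mu')-H(\mu)\big)\,d\Gamma(\mu)\,d\Gamma(\mu'),\\
F_\chi(\Gamma)&=\int\Big|\sum_x\mu(x)\chi(x)\Big|^2d\Gamma(\mu).
\end{aligned}
$$

Here $\chi$ is an additive character. The integrand defining $\delta$ is nonnegative.

*Initial pairs.* To $(Z;P,\hat P)$ attach the pair $(Z+U_P\,|\,Z\bmod\hat P)$, where $U_P$ is uniform on $P$ and independent of $Z$. Its conditional entropy is

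$$\dim P+H(Z\bmod P)-H(Z\bmod\hat P),$$

which is the right side of (b). Each of its conditional laws is invariant under translation by $P$ and supported on a coset of $\hat P$.

Write $(X|O)\to_A(X'|O')$ if $X'-AX$ and $O'$ are both functions of $O$. In that case $|\mathbb E[\chi(X')\mid O]|=|\mathbb E[\chi(AX)\mid O]|$, and Jensen's inequality gives

$$F_\chi(\Gamma')\le F_{\chi\circ A}(\Gamma)\qquad\text{for all }\chi.\tag{3}$$

Under the hypotheses of (c), the two attached profiles have realizations related by $\to_A$. To see this, take $Z,Y,U_P,U_Q$ independent, put $Z'=AZ+Y$, and set

$$
\begin{aligned}
X&=Z+U_P, & O&=(Z\bmod\hat P,\ Y,\ U_Q),\\
X'&=Z'+AU_P+U_Q, & O'&=Z'\bmod\hat Q .
\end{aligned}
$$

The extra observations in $O$ are independent of $(Z,U_P)$, so they do not change the first profile. The vector $AU_P+U_Q$ is uniform on $Q$, so the second profile is also the attached one. Finally, $X'-AX=Y+U_Q$, and $O$ determines $O'$ because $A\hat P\subseteq\hat Q$.

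*Polarization.* From two independent copies of a pair, form

$$
\begin{aligned}
(X|O)^-&=(X_1+X_2\mid O_1,O_2),\\
(X|O)^+&=(X_1\mid X_1+X_2,O_1,O_2).
\end{aligned}
$$

The new profiles depend only on the old one. By the chain rule, their entropies are $H(\Gamma)+\delta(\Gamma)$ and $H(\Gamma)-\delta(\Gamma)$, respectively.

The new conditional laws have the form $\mu*\mu'$ or are proportional to $\mu(x)\mu'(y-x)$ for a fixed $y$. So they remain $P$-invariant and supported on a coset of $\hat P$. Both operations also preserve $\to_A$. For the second operation this holds because $(X_1+X_2,O_1,O_2)$ determines $X'_1+X'_2$.

Apply one common sequence of independent uniform signs to all the attached pairs. For each pair, the entropy is a bounded martingale with increments $\pm\delta(\Gamma_t)$, where $\Gamma_t$ is the profile after $t$ steps. Hence $\mathbb E\,\delta(\Gamma_t)^2\to0$.

By compactness, the finite tuple of all profiles converges in distribution along a subsequence. In the limit, the expected entropies are unchanged and $\delta=0$ almost surely. The invariance and support conditions and the inequalities (3) are closed conditions, so they also hold almost surely.

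*The limit.* Suppose $\delta(\Gamma)=0$, and let $\mu,\mu'$ lie in the support of $\Gamma$. Then $H(\mu*\mu')=H(\mu)$. By strict concavity of entropy, the translates of $\mu$ by the points of $\operatorname{supp}\mu'$ all coincide. Thus $\mu$ is invariant under the span $L_{\mu'}$ of the differences of these points.

Taking $\mu'=\mu$ shows that $\mu$ is uniform on a coset of $L_\mu$. It follows that $L_{\mu'}\subseteq L_\mu$, and equality holds by symmetry. Call this common subspace $L$, and define $L(Z;P,\hat P)$ in this way from the corresponding limit profile.

The invariance and support conditions give (a). The identity $H(\Gamma)=\dim L$ gives (b). Moreover, $F_\chi(\Gamma)$ is 1 if $\chi$ is trivial on $L$ and is 0 otherwise. So (3) says that every character trivial on $L(Z';Q,\hat Q)$ is trivial on $A\,L(Z;P,\hat P)$. This gives (c). ■

### C. A Potential on Pairs of Chains

A *chain* of length $m$ in a space $V$ is a sequence $\mathbf P$ of subspaces

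$$V=P_0\supseteq P_1\supseteq\dots\supseteq P_m\supseteq P_{m+1}=0 .$$

For two chains of length $m$, define

$$|\mathbf P|=\sum_{i=1}^m\dim P_i,\qquad\langle\mathbf P,\mathbf Q\rangle=\sum_{i,j=1}^m\dim(P_i\cap Q_j),$$

$$\Phi(\mathbf P,\mathbf Q)=\langle\mathbf P,\mathbf P\rangle+\langle\mathbf Q,\mathbf Q\rangle-2\langle\mathbf P,\mathbf Q\rangle .$$

Given a family as in Lemma 2, we *insert* $Z$ into $\mathbf P$ by setting

$$P'_i=L(Z;P_i,P_{i-1}),\qquad1\le i\le m+1 .$$

By (a), $P_i\subseteq P'_i\subseteq P_{i-1}$. So $\mathbf P'$ is a chain of length $m+1$.

**Lemma 3.** *Let $\mathbf P,\mathbf Q$ be chains of length $m$ in $V$. Then $\Phi(\mathbf P,\mathbf Q)\ge0$ and*

$$(|\mathbf P|-|\mathbf Q|)^2\le\dim V\cdot\Phi(\mathbf P,\mathbf Q).\tag{4}$$

*Insert $Z$ into $\mathbf P$ and $J$ into $\mathbf Q$, using one family from Lemma 2, and put $g=u_Z-u_J$. Then*

$$\mathbb E\big(|\mathbf P'|-|\mathbf Q'|\big)=|\mathbf P|-|\mathbf Q|+H(Z)-H(J),\tag{5}$$

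$$\mathbb E\,\Phi(\mathbf P',\mathbf Q')\le\Phi(\mathbf P,\mathbf Q)+2\dim V+2\sum_{i=1}^m\big(g(P_i)-g(Q_i)\big).\tag{6}$$

*Proof:* If $P\subseteq P'$ and $Q\subseteq Q'$, then $P'\cap Q$ and $P\cap Q'$ lie in $P'\cap Q'$ and meet in $P\cap Q$. Hence

$$\dim(P'\cap Q')+\dim(P\cap Q)\ge\dim(P'\cap Q)+\dim(P\cap Q').\tag{7}$$

Put $a_{ij}=\dim(P_i\cap Q_j)$. For $0\le i,j\le m$, the numbers

$$b_{ij}=a_{ij}-a_{i+1,j}-a_{i,j+1}+a_{i+1,j+1}$$

are nonnegative by (7), and $a_{ij}=\sum_{i'\ge i,\,j'\ge j}b_{i'j'}$. Using also $\langle\mathbf P,\mathbf P\rangle=\sum_{i=1}^m(2i-1)\dim P_i$, we obtain

$$\dim V=\sum b_{ij},\qquad|\mathbf P|-|\mathbf Q|=\sum(i-j)b_{ij},\qquad\Phi=\sum(i-j)^2b_{ij}.$$

So $\Phi\ge0$, and (4) is the Cauchy–Schwarz inequality.

By (b), $\mathbb E\dim P'_i-\dim P_i=u_Z(P_{i-1})-u_Z(P_i)$. Summing over $i$, and doing the same for $\mathbf Q$, gives (5). Summing with weights $2i-1$ gives

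$$\mathbb E\langle\mathbf P',\mathbf P'\rangle=\langle\mathbf P,\mathbf P\rangle+H(Z)+2\sum_{i=1}^mu_Z(P_i),\tag{8}$$

and likewise for $\mathbf Q$ and $J$.

For the cross term, fix a subspace $Q$. By (a), and by (c) with $A$ the identity and $Y=0$,

$$L(Z;\,P_i\cap Q,\,P_{i-1}\cap Q)\subseteq P'_i\cap Q .$$

Take expected dimensions using (b), and sum over $1\le i\le m+1$. The entropy terms telescope, so

$$\mathbb E\sum_{i=1}^{m+1}\big(\dim(P'_i\cap Q)-\dim(P_i\cap Q)\big)\ge u_Z(Q).$$

The same bound holds for the insertion of $J$ into $\mathbf Q$. Applying (7) to every pair $(i,j)$ now gives

$$\mathbb E\langle\mathbf P',\mathbf Q'\rangle\ge\langle\mathbf P,\mathbf Q\rangle+\sum_{j=1}^mu_Z(Q_j)+\sum_{i=1}^mu_J(P_i).\tag{9}$$

Combining (8) for both chains with (9), and using $H(Z)+H(J)\le2\dim V$, proves (6). ■

### D. Proof of Theorem 2

*Proof:* Take end-to-end codes of rate $R>0$ for the $D$ scenarios, all with the same number of blocks. Let $\tau$ be their duration multiplied by the number of $\mathbb F_p$-symbols in a packet. The entire transmission on link $e$ is a vector in an $\mathbb F_p$-space $V_e$, and

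$$\sum_e\dim V_e\le(h+1)K\kappa\tau .\tag{10}$$

The relays compute $Z_{e'}=\sum_eA_{e'e}Z_e$, where $e$ ranges over the links entering the relay that sends $e'$. The linear maps $A_{e'e}$ are the same in all scenarios. Every message has the same entropy $r$, and $r/\tau\to R$ as the number of blocks grows.

*Step 1: signals in one scenario.* Fix scenario $m$ and a link $e$. Let $X$ be the message whose route uses $e$. The signal $Z_e$ is a function of $X$ plus the contribution $J_e$ of all other sources, and $J_e$ is independent of $X$. Hence, for every subspace $P$,

$$H(Z_e\bmod P)-H(J_e\bmod P)=I(X;Z_e\bmod P).$$

Denote this quantity by $I_e(P)$. With $g_e=u_{Z_e}-u_{J_e}$, we have

$$g_e(P)-g_e(Q)=I_e(Q)-I_e(P).\tag{11}$$

Now let $e$ enter a relay and $e'$ leave it. Recall that the links entering a relay depend on disjoint sets of sources. There are two cases.

If $(e,e')$ has shift $m$, both links lie on the route of $X$. Then $Z_{e'}=A_{e'e}Z_e+Y$ with $Y$ independent of $(X,Z_e)$. Data processing gives

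$$A_{e'e}P\subseteq Q\quad\Longrightarrow\quad I_{e'}(Q)\le I_e(P).\tag{12}$$

If $(e,e')$ has any other shift, the route through $e'$ enters the relay on a link other than $e$. Then everything on $e$ is interference for $e'$:

$$J_{e'}=A_{e'e}Z_e+Y,\qquad Y\text{ independent of }Z_e .\tag{13}$$

Finally, Fano's inequality at the sinks, together with (12) for $P=Q=0$, shows that on every link

$$H(Z_e)-H(J_e)=I_e(0)\ge r-\theta .\tag{14}$$

Here $\theta$ can be taken the same for all scenarios, with $\theta/\tau\to0$.

*Step 2: building the chains.* We keep two chains $\mathbf P_e,\mathbf Q_e$ in each $V_e$, starting with the chains of length zero. For $m=0,\dots,D-1$ in order, stage $m$ draws an independent family from Lemma 2 for the vectors $Z_e,J_e$ of scenario $m$. It then inserts $Z_e$ into $\mathbf P_e$ and $J_e$ into $\mathbf Q_e$ on every link.

We claim that before stage $m$, almost surely,

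$$A_{e'e}P_{e,i}\subseteq Q_{e',i}\quad\text{for all }i\text{ and all }(e,e')\text{ of shift at least }m.\tag{15}$$

The inclusion is trivial for the first and last terms of a chain, which covers $m=0$. Suppose (15) holds before stage $m$, and let $(e,e')$ have shift greater than $m$. Then (13) holds in scenario $m$, and Lemma 2(c) gives

$$A_{e'e}\,L(Z_e;P_{e,i},P_{e,i-1})\subseteq L(J_{e'};Q_{e',i},Q_{e',i-1}).$$

This is (15) for the new chains.

*Step 3: upper bound on the potential.* Let $\Psi=\sum_e\Phi(\mathbf P_e,\mathbf Q_e)$, which is initially zero. Condition on the chains before stage $m$, and let $e_0,\dots,e_h$ be a route of scenario $m$. All its consecutive pairs have shift $m$. By (15) and (12),

$$I_{e_{j+1}}(Q_{e_{j+1},i})\le I_{e_j}(P_{e_j,i}),\qquad0\le j<h .$$

For each $1\le i\le m$, the sum along the route therefore telescopes:

$$\sum_{j=0}^h\Big(I_{e_j}(Q_{e_j,i})-I_{e_j}(P_{e_j,i})\Big)\le I_{e_0}(Q_{e_0,i})\le r .$$

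The $K$ routes partition the links. By (6), (10) and (11), stage $m$ increases $\mathbb E\Psi$ by at most $2(h+1)K\kappa\tau+2mKr$. After all $D$ stages,

$$\mathbb E\Psi\le2D(h+1)K\kappa\tau+D^2Kr .\tag{16}$$

*Step 4: lower bound on the potential.* By (5) and (14), the final chains satisfy

$$\mathbb E\sum_e\big(|\mathbf P_e|-|\mathbf Q_e|\big)\ge D(h+1)K(r-\theta),$$

and the right side is positive for large $\tau$. By (4) and the Cauchy–Schwarz inequality, the square of the sum inside the expectation is at most $\Psi\sum_e\dim V_e$. Jensen's inequality and (10) then give

$$\mathbb E\Psi\ge\frac{D^2(h+1)K(r-\theta)^2}{\kappa\tau}.\tag{17}$$

Compare (16) with (17), divide by $D^2(h+1)K\kappa\tau$, and let $\tau\to\infty$. With $\rho=R/\kappa$, we get

$$\rho^2\le\frac{\rho}{h+1}+\frac2D .$$

If $\rho\le1/(h+1)$, there is nothing to prove. Otherwise, dividing by $\rho$ gives $\rho\le1/(h+1)+2(h+1)/D$. ■

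## V. Consequences for Subgraph Construction

### A. Max-Throughput and Min-Cost Criteria

With unit link costs, Theorem 2 covers every subgraph within a given budget. Letting $D\to\infty$, Theorems 1 and 2 show that the throughput fraction that can be guaranteed at depth $h$ is exactly $1/(h+1)$. The statement for cost is as follows.

**Corollary 1.** *Let the network be acyclic of depth at most $h$, where $h\ge1$, and let the nonzero demands in $W$ be bounded away from zero. If $\mathbf k$ is feasible for (1) and $\epsilon>0$, then $(h+1+\epsilon)\mathbf k$ carries a static linear code that achieves the full demands in every scenario of $W$. No cost factor below $h+1$ relative to the optimum of (1) suffices for all such instances.*

*Proof:* The demands $(h+1+\epsilon)\mathbf d$ are routable on the scaled subgraph. Apply Theorem 1 with additive error $\epsilon d_{\min}/(h+1)$, where $d_{\min}>0$ is a lower bound on the nonzero demands.

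For the second claim, give the butterfly unit link costs, and recall that $\mathbf k=\mathbf 1$ is feasible for (1). Theorem 2 with $R=1$ gives a lower bound on $\kappa$ that tends to $h+1$ as $D\to\infty$. ■

### B. Uncertainty about Links Alone

The scenarios of Theorem 2 differ in their demands. As in [5], uncertain demands can be replaced by uncertain links in an added last layer.

**Corollary 2.** *For fixed demands and uncertain success probabilities, the best fraction that static linear codes guarantee on acyclic networks of depth at most $h$, where $h\ge2$, lies between $1/(h+1)$ and $1/h$.*

*Proof:* The lower bound is Theorem 1. For the upper bound, take the butterfly of depth $h-1$ and turn each sink $t_z$ into a relay. Join it to new sinks $t'_y$, for all $y$, by links of cost zero and reservation 1. The demands are one unit from each $s_y$ to $t'_y$.

In scenario $m$, the link from $t_z$ to $t'_y$ has success probability 1 if $z=y+(m,\dots,m)$, and 0 otherwise. These scenarios are routable. Each new sink sees a function of what the corresponding old sink saw, so Theorem 2 applies with depth $h-1$. ■

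### C. Networks with Cycles

On a network with cycles, a static linear code runs in rounds. Formally, it is a code on an acyclic time expansion, in which the copies of a link share that link's reservation. The guarantee can then be stated in terms of the length of the routes.

**Corollary 3.** *For every directed network, subgraph $\mathbf k$, integer $\ell\ge1$ and $\epsilon>0$, one static linear code achieves the rates $\max\{d_i/(4\ell-2)-\epsilon,\,0\}$ in every scenario that is routable on $\mathbf k$ along simple paths with at most $\ell$ relays.*

*Proof:* Make $2\ell-1$ copies of each relay, one per round. A link between relays joins copies in consecutive rounds, and a link incident to a source or sink is copied for every round. Give each copy of link $l$ the reservation $k_l/(2\ell-1)$ and success probability $w_l$.

Split each flow path equally over the starting rounds $1,\dots,\ell$. Each copy of a link then receives at most a fraction $1/\ell$ of the flow on that link. Hence $\frac{\ell}{2\ell-1}\mathbf d$ is routable in the expansion, whose depth is at most $2\ell-1$. Apply Theorem 1. ■

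### D. The Role of the Assumptions

*Mixing at the relays is needed.* Suppose every symbol sent by a relay is a fixed copy of one received symbol. On the butterfly with $h=1$ and $\mathbf k=\mathbf 1$, each symbol reaching a sink comes from one fixed source. Over the $D$ scenarios, that sink must hear $D$ different sources. So $R\le1/D$, whereas Theorem 1 gives nearly $1/2$.

*The sources must be informed.* Let $\sigma$ sources feed a relay $v$, let $v$ feed relays $v_1,\dots,v_\sigma$, and join every $v_j$ to each of the $\sigma$ sinks. All reservations are 1. Each scenario keeps only one perfect matching of the last layer alive, so unit demands are always routable.

If neither the sources nor $v$ know the matching, the signal from $v$ to $v_1$ is the same in all scenarios. Every message must then be decodable from this signal, so $R\le1/\sigma$.

*The relays must be linear for the converse to hold.* A relay that reads forwarding instructions from its packets can execute any flow. Such a relay is not a fixed linear map, and Theorem 2 does not apply to it.

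## VI. Conclusions and Future Work

We have determined how far the two-stage robustness of network coding extends to many sessions when the relays are fixed and linear and the endpoints know the scenario. On acyclic networks of depth $h$ with uncertain demands and loss rates, the worst-case price is a factor of exactly $h+1$. Random linear relay operations attain it. Table I compares this with the neighboring cases.

TABLE I
FRACTION OF THE ROUTABLE DEMAND GUARANTEED AT DEPTH $h\ge2$

| Sessions | Fixed relay operations | Adapting nodes | Fraction |
|---|---|---|---|
| One | Linear | Sink | 1 [2]–[4] |
| Any number | Linear | Sinks | 0 |
| Any number | Forwarding | Sources and sinks | 0 |
| Any number | Linear | Sources and sinks | $\mathbf{1/(h+1)}$ |

Three questions remain open. The first concerns packet length: the universal code uses $q^M$ symbols per packet, and we do not know what fraction is possible with polynomial length. The second concerns deep networks: those in our converse have size exponential in $h$, so a loss that is polylogarithmic in the network size is not excluded. The third is to close the gap between $1/(h+1)$ and $1/h$ when only the links are uncertain.
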